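# Watermarking at Bounded Distortion: A Universal Blind Test and Two Secrecy Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded distortion and robustness to noise force a watermark to leak, whatever its key. Consider any keyed scheme with iid outputs that moves a standard Gaussian latent in $\mathbb R^p$ by at most $D$ and stays detectable after Gaussian noise of correlation $\rho$, with error probabilities at most $\varepsilon<1/12$. Put $\Lambda=\rho^2D^2/(4(1-\rho)^2)$. One spectral test, given neither the key nor the scheme, detects the watermark from $O(p^{\Lambda/(1-12\varepsilon)}\log p)$ outputs. Against low-degree polynomial tests and for large $D$, the exponent $\Lambda$ is attained up to a factor that depends on $\rho$ and tends to one as the noise vanishes. For computationally unrestricted observers, the optimal exponent is exponentially smaller: it equals $\log D/\log(1/\rho)+O(\log\log D)$. Its upper bound follows from a structure theorem for bounded densities that survive noise. Its lower bound is unconditional and comes from an angular encoder that derives each carrier frame from the latent itself. Exponents refer to $p\to\infty$ with $D,\rho,\varepsilon$ fixed. The results concern detection of latent marks, not key recovery or image channels.

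**Keywords:** Latent watermarking · Undetectability · Embedding distortion · Statistical–computational gap · Wiener chaos

## 1 Introduction

He [1] showed that a secret angular carrier can leak through a fourth cumulant even when every payload is fresh. He also proved a total-variation obstruction for all encoders sharing one decoder, but its witness uses the key. The blind learner in that work needs an explicit endpoint law. Its sufficient count is cubic in the dimension, while an unrestricted estimator uses fewer observations. These results leave open whether another encoder, another decoder or cryptography could remove the leakage, and whether efficient observers really need more data.

We answer these questions without assuming a carrier or any other structure. The relevant quantities are how far the encoder moves the latent and how much noise the detector tolerates.

**Threat and observation model.** Let $\gamma$ be the standard Gaussian law. Fix $0<\rho<1$ and $0<\varepsilon<1/12$, and put $\sigma^2=1-\rho^2$ and $t=\log(1/\rho)$. A law $P$ on $\mathbb R^p$ is a *$(D,\rho,\varepsilon)$-mark* if there are a Borel set $A$ and a coupling of $Z\sim P$ with $G\sim\gamma$ such that

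$$
\gamma(A)\le\varepsilon,\qquad
\Pr\{\|Z-G\|\le D\ \text{ and }\ \rho Z+\sigma G'\in A\}\ge1-\varepsilon. \tag{1}
$$

Here $G'\sim\gamma$ is independent of $(Z,G)$, and $A$ is the detector's acceptance region.

A *watermark* draws a secret key $K$ and emits iid outputs from a mark $P_K$. Key length and the running times of encoder and detector are unrestricted. The observer receives only the outputs. A test *detects with error $\delta$* if it errs with probability at most $\delta$ under $\gamma$ and under every mark. A watermark *hides $n$ outputs* if their joint law, averaged over the key, is within total variation $\varepsilon$ of $\gamma^{\otimes n}$. Throughout,

$$
\Lambda=\frac{\rho^2D^2}{4(1-\rho)^2}, \tag{2}
$$

so that $\Lambda\sim D^2/\sigma^4$ as $\sigma\to0$. The rank-$m$ angular encoders of [1] have $D=O(\sqrt m)$, so fixed $D$ includes the fixed-rank regime studied there.

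**Contributions.** First, one explicit test detects every mark from $O(p^{\Lambda/(1-12\varepsilon)}\log p)$ outputs in polynomial time (Theorem 1). At a fixed noise level, an undetectable watermark must therefore have unbounded distortion, under any cryptographic assumption.

Second, for large $D$, a watermark with a secret subspace defeats low-degree tests on $p^{(\theta(\rho)-o(1))\Lambda}$ outputs (Theorem 2). The factor $\theta(\rho)$ is positive and tends to one as $\rho\to1$. Hence the law $D^2/\sigma^4$ has the correct leading constant in this model when noise and error probabilities are small.

Third, we determine the exponent for unrestricted observers to leading order (Theorems 3 and 4). It is logarithmic in $D$, whereas the preceding exponent is quadratic.

**Table 1.** Exponent of $p$ in the number of outputs. Error terms refer to $D\to\infty$ with $\rho,\varepsilon$ fixed.

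| Observer | Sufficient against every watermark | Withstood by some watermark |
|---|---|---|
| Efficient | $\Lambda/(1-12\varepsilon)$ | $(\theta(\rho)-o(1))\Lambda$, against low-degree tests |
| Unrestricted | $(\log D+\frac12\log\log D)/t+O(1)$ | $(\log D-\log\log D)/t-O(1)$, unconditionally |

**Scope and reading guide.** Section 2 gives the blind test and Section 3 its lower bound. Section 4 treats unrestricted observers, including distortion that grows with $p$. Appendix A proves the chaos decomposition used there. No result of [1] is a premise of our proofs.

**Relation to earlier work.** Measuring watermark security by an observation count is established practice [2]. Recent analyses of latent marks treat particular encoders and attacks, such as cumulant recovery [1] and principal components [3]. Rate and key-rate limits are studied in [4]. Pseudorandom codes give undetectable latent watermarks [5,6], with distortion that grows with the dimension. Black-box separations for such codes [7,8] use hypercontractivity to restrict constructions from oracles. Our obstruction is geometric and applies to every construction of bounded distortion.

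Several ingredients are known. Lemma 1 is a regularization estimate for gradient flows [9]. Extracting a moment obstruction from a function of small Dirichlet energy recalls covering proofs of the linear programming bound for codes [10]. Hiding a moment-matching law in a random subspace is the standard lower-bound method of non-Gaussian component analysis [11,12]. Lemma 3 is a limiting form of the regular decomposition of Gaussian polynomials [13,14], proved by the method behind the fourth-moment theorem [15,16]. Keys derived from robust hashes of the content appear in [17]. The contribution is the resulting laws for arbitrary watermarks, the structure theorem in Proposition 1, and the constructions in Lemma 2 and Theorem 4.

## 2 Distortion, noise and blind detection

Write $T_\rho$ for the Mehler operator. It sends the law of $Z$ to that of $\rho Z+\sigma G'$ and multiplies Hermite polynomials of degree $l$ by $\rho^l$. The orthonormal Hermite polynomials are $h_\alpha$. Densities and function norms are taken with respect to $\gamma$.

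### 2.1 What bounded distortion leaves after noise

**Lemma 1.** *Suppose that the quadratic Wasserstein distance from $\mu$ to $\gamma$ is at most $D$. Write $T_\rho\mu=u^2\gamma$ with $u\ge0$. Then $\int\|\nabla u\|^2d\gamma\le\Lambda$.*

*Proof.* Let $H(s)$, $I(s)$ and $\mathcal W(s)$ be the relative entropy, relative Fisher information and Wasserstein distance of $T_{e^{-s}}\mu$ with respect to $\gamma$. The entropy dissipation identity, exponential decay of Fisher information and evolution variational inequality [9,18] state that, for almost every $0<s<t$,

$$
H'=-I,\qquad I(s)\ge e^{2(t-s)}I(t),\qquad(\mathcal W^2)'\le-\mathcal W^2-2H.
$$

The first two give $2H(s)\ge(e^{2(t-s)}-1)I(t)$. Integrating the third gives

$$
D^2\ge2\int_0^te^sH(s)\,ds\ge(e^t-1)^2I(t).
$$

Finally, $I(t)=4\int\|\nabla u\|^2d\gamma$ and $e^t-1=(1-\rho)/\rho$. ∎

Thus the square root of the noisy density has mean Hermite degree at most $\Lambda$, in every dimension. A working detector forces this function to concentrate on a small set. Its low-degree part then has an abnormally large second moment on marked outputs.

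### 2.2 An explicit finite-sample test

Put

$$
j=\left\lfloor\frac{\Lambda}{1-12\varepsilon}\right\rfloor,\qquad N=\binom{p+j}{j},\qquad L=\frac{4N}{\varepsilon}.
$$

Let $\Phi(y)=(h_\alpha(y))_{|\alpha|\le j}$ and $B=\{y:\|\Phi(y)\|^2>L\}$. Define

$$
\Psi(y)=\bigl(\Phi(y)\mathbf 1_{B^c}(y),\ \sqrt{4/\varepsilon}\,\mathbf 1_B(y)\bigr)\in\mathbb R^{N+1}.
$$

The observer adds its own noise to form $Y_i=\rho Z_i+\sigma G_i'$. It reports a watermark when

$$
\lambda_{\max}\Bigl(\frac1n\sum_{i=1}^n\Psi(Y_i)\Psi(Y_i)^T\Bigr)\ge2. \tag{3}
$$

**Theorem 1 (Universal blind test).** *For all $p$, $D$, $0<\rho<1$ and $\varepsilon<1/12$, test (3) detects every $(D,\rho,\varepsilon)$-mark with error $\delta$ whenever*

$$
n\ge\frac{24N}{\varepsilon}\log\frac{N+1}{\delta}.
$$

*Its arithmetic cost is polynomial in $n$ and $p$.*

*Proof.* Since $\mathbb E_\gamma\|\Phi\|^2=N$, we have $\gamma(B)\le\varepsilon/4$. Hence $\mathbb E_\gamma\Psi\Psi^T\preceq I$, and $\|\Psi\|^2\le L$ everywhere. Let $P$ be a mark and $\nu=T_\rho P$. We claim that

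$$
\lambda_{\max}(\mathbb E_\nu\Psi\Psi^T)\ge3. \tag{4}
$$

If $\nu(B)\ge3\varepsilon/4$, the last coordinate proves this. Assume otherwise.

Let $\widetilde Z=Z$ when $\|Z-G\|\le D$, and $\widetilde Z=G$ otherwise. Its law $\widetilde P$ satisfies the hypothesis of Lemma 1, and $\widetilde P\le P+\gamma$ as measures. Writing $T_\rho\widetilde P=u^2\gamma$, we obtain

$$
u^2\gamma\le\nu+\gamma,\qquad\int_Au^2d\gamma\ge1-\varepsilon,\qquad\int_Bu^2d\gamma\le\varepsilon.
$$

So $A'=A\setminus B$ has Gaussian measure at most $\varepsilon$ and carries all but $2\varepsilon$ of $u^2\gamma$.

Let $q$ be the projection of $u$ onto polynomials of degree at most $j$. Lemma 1 gives $\|q\|_2^2\ge1-\Lambda/(j+1)>12\varepsilon$. Cauchy–Schwarz on $A'$ and on its complement gives

$$
\|q\|_2^2=\int uq\,d\gamma\le\Bigl(\varepsilon\int_{A'}u^2q^2d\gamma\Bigr)^{1/2}+\sqrt{2\varepsilon}\,\|q\|_2.
$$

Therefore

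$$
\int_{A'}u^2q^2d\gamma\ge(\sqrt{12}-\sqrt2)^2\|q\|_2^2\ge4\|q\|_2^2.
$$

Using $u^2\gamma\le\nu+\gamma$ yields $\int_{B^c}q^2d\nu\ge3\|q\|_2^2$, which proves (4).

Under $\gamma$, the matrix Chernoff inequality [19] bounds the probability of (3) by $(N+1)(e/4)^{n/L}$. Under $P$, apply the scalar Chernoff inequality along a top eigenvector in (4). The probability that (3) fails is at most $e^{-n/(6L)}$. Both bounds are at most $\delta$. ∎

The test uses only the $Y_i$. It therefore also works when the observer sees outputs only after the noise channel.

**Corollary 1 (Subspace carriers).** *Suppose that $P$ is the product of any law on an $m$-dimensional subspace and the standard Gaussian on its complement. Assume $\mathbb E\|Z\|^2\le p$, and assume (1) without the distortion condition. Then Theorem 1 holds with $m\rho^2/(4\sigma^2)$ in place of $\Lambda$.*

*Proof.* Take $\widetilde P=P$. The noisy carrier vector $Y$ has Lebesgue Fisher information at most $m/\sigma^2$, because it has an independent $N(0,\sigma^2I_m)$ summand. Its Fisher information relative to $\gamma$ is therefore at most $m/\sigma^2+\mathbb E\|Y\|^2-2m\le m\rho^2/\sigma^2$. This replaces Lemma 1. ∎

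The corollary covers the endpoints of [1] with any keyed payload distribution, provided that a detector satisfies (1). The exact hiding point of that family is consistent with it. There the marked law equals $\gamma$, so no such detector exists.

## 3 The price of efficient detection

Define

$$
\theta(\rho)=\sup_{0<r<1}\frac{1}{\log(1/r)}\left(2-\frac{4r}{\rho^2(1+r)}\right). \tag{5}
$$

Small $r$ shows that $\theta(\rho)>0$. At $\rho=1$ the expression is $2(1-r)/((1+r)\log(1/r))$, which is at most one and tends to one as $r\to1$. Hence $\theta(\rho)\le1$, and $\theta(\rho)\to1$ as $\rho\to1$.

**Theorem 2 (Low-degree lower bound).** *Fix $\rho$, $\varepsilon$ and $0<c<\theta(\rho)$. Let $D$ be sufficiently large and put $j=\lceil c\Lambda\rceil$. For all large $p$ there is a $(D,\rho,\varepsilon)$-watermark with the following property. Every polynomial $F$ of degree at most $p^{1/(4j+2)}$ in $n\le p^j$ outputs satisfies*

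$$
\bigl(\mathbb E_{\rm marked}F-\mathbb E_\gamma F\bigr)^2\le Cp^{-1/4}\operatorname{Var}_\gamma F.
$$

*The marked expectation includes the key, and $C$ is independent of $p$.*

### 3.1 A robust mark with Gaussian moments

The encoder takes one of the largest of many coordinates and raises it far enough to survive the noise. A rare second branch, which uses part of the failure allowance in (1), restores the Gaussian moments exactly.

**Lemma 2.** *With $D$ and $j$ as in Theorem 2, there are a dimension $m$ and a $(D,\rho,\varepsilon)$-mark $\mu$ on $\mathbb R^m$ whose moments through degree $2j$ are Gaussian. Moreover, $\int e^{\|z\|^2/4}d\mu<\infty$.*

*Proof.* Limits in this proof are as $D\to\infty$. Define $R$, $x$ and $m$ by

$$
x=(R+\sqrt R)/\rho,\qquad D=x-R+1,\qquad m=\lceil e^{R^2/2}\rceil.
$$

Then $R^2/4=(1+o(1))\Lambda$.

*The main branch.* Let $\mu_1$ be the law of a Gaussian vector with one uniformly chosen coordinate replaced by $x$. The set $A=\{y:\max_iy_i\ge R+1\}$ has Gaussian measure $o(1)$. After noise, the replaced coordinate has law $N(R+\sqrt R,\sigma^2)$, so $T_\rho\mu_1(A)\to1$.

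Let $\mu_0$ instead replace that coordinate by a standard normal variable conditioned on $[R-1,R]$. If $\pi$ is the normal probability of this interval, then $\chi^2(\mu_0\|\gamma)\le1/(m\pi)\to0$. Also, $\mu_0$ and $\mu_1$ can be coupled within distance $D$. Hence $\mu_1$ satisfies (1) with errors $o(1)$.

*A quadrature rule containing $x$.* We use the following classical fact [20, Chapter 1]. If $h_j(x)\ne0$, some finitely supported probability law $\omega$ on $\mathbb R$ has Gaussian moments through degree $2j$ and gives $x$ the mass

$$
w=\Bigl(\sum_{l=0}^jh_l(x)^2\Bigr)^{-1}.
$$

Here $x>2\sqrt j$ exceeds every zero of $h_j$, and $w\le1/2$. Mehler's formula gives

$$
w^{-1}\le r^{-j}(1-r^2)^{-1/2}e^{rx^2/(1+r)}\qquad(0<r<1).
$$

Fix $r$ for which the expression in (5) exceeds $c$. It follows that $mw\ge e^{c'R^2}$ for some $c'>0$.

Let $X\sim\omega^{\otimes m}$, $\xi_i=\mathbf 1\{X_i=x\}/w-1$ and $S=m^{-1}\sum_i\xi_i$. The measure $(1+S)\omega^{\otimes m}$ places $x$ in a random coordinate and draws the others from $\omega$. Its moments through degree $2j$ therefore equal those of $\mu_1$.

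*A bounded correction.* Let $V$ be the space of polynomials of degree at most $2j$ in $\xi_1,\dots,\xi_m$. We claim that

$$
|\mathbb E[FS]|\le\kappa\,\mathbb E|F|\quad(F\in V),\qquad\kappa=\frac{16j^2}{\sqrt{mw}}=o(1). \tag{6}
$$

Averaging over permutations, we may assume that $F$ is symmetric. The linear part of its multilinear expansion is then $aS$ for a scalar $a$.

Let $F_s$ be the average of $F$ when each coordinate is independently resampled with probability $1-s$. The function $s\mapsto\mathbb E[F_s\operatorname{sign}S]$ is a polynomial of degree at most $2j$, bounded by $\mathbb E|F|$ on $[0,1]$. Its derivative at zero is $a\mathbb E|S|$. Markov's inequality for polynomials gives $|a|\,\mathbb E|S|\le8j^2\mathbb E|F|$.

For large $mw$ we have $\mathbb ES^4\le4(\mathbb ES^2)^2$, so Hölder's inequality gives $\mathbb E|S|\ge\frac12(\mathbb ES^2)^{1/2}$. Since $\mathbb E[FS]=a\mathbb ES^2$ and $\mathbb ES^2\le1/(mw)$, (6) follows.

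By the Hahn–Banach theorem, some function $\phi$ of $\xi$ satisfies $|\phi|\le\kappa$ and $\mathbb E[F\phi]=\mathbb E[FS]$ on $V$. The same identity holds for every polynomial of degree at most $2j$ in $X$, because its conditional expectation given $\xi$ lies in $V$. Set

$$
\mu=\frac{\mu_1+(\kappa-\phi)\,\omega^{\otimes m}}{1+\kappa}.
$$

This is a probability law. Through degree $2j$ its moments equal those of $\omega^{\otimes m}$, which are Gaussian. It equals $\mu_1$ outside a branch of probability $o(1)$, so it satisfies (1). In each branch every coordinate is bounded or standard normal, which gives the integrability claim. ∎

### 3.2 Hiding the mark in a subspace

*Proof of Theorem 2.* The key is a Haar-distributed orthonormal frame $Q\in\mathbb R^{p\times m}$. Output $QX+(I-QQ^T)G$, where $X\sim\mu$ is independent of $G$. Every key gives a mark.

Let $\mathcal T_l$ be the symmetric tensor of degree-$l$ Hermite coefficients of $\mu$, normalized by $\|\mathcal T_l\|^2=\sum_{|\alpha|=l}(\mathbb E_\mu h_\alpha)^2$. It vanishes for $1\le l\le2j$. The classical bound $|h_\alpha(z)|\le C_me^{\|z\|^2/4}$ gives $\|\mathcal T_l\|^2\le C_1^l$, with $C_1$ independent of $p$. The corresponding tensor of the output is $Q^{\otimes l}\mathcal T_l$.

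Put $\Delta=p^{1/(4j+2)}$, and let $Q'$ be an independent key. Expanding $F$ in Hermite polynomials and applying Cauchy–Schwarz bounds its squared mean difference by $\mathcal A\operatorname{Var}_\gamma F$, where

$$
1+\mathcal A=\sum_{l_1+\dots+l_n\le\Delta}\mathbb E\prod_{i=1}^n\bigl\langle Q^{\otimes l_i}\mathcal T_{l_i},\,Q'^{\otimes l_i}\mathcal T_{l_i}\bigr\rangle.
$$

A term of total degree $l\ge2$ is at most $\mathbb E(C_1\|Q^TQ'\|_F)^l$. Each entry of $Q^TQ'$ is a coordinate of a uniform unit vector, so its $L^l$ norm is at most $\sqrt{l/p}$. By Minkowski's inequality the term is at most $z^l$, where $z=C_1m\sqrt{\Delta/p}$. For large $p$,

$$
1+\mathcal A\le\Bigl(1+\sum_{l>2j}z^l\Bigr)^n\le\exp(2nz^{2j+1})=1+O(p^{-1/4}).\qquad∎
$$

## 4 Observers without a computational restriction

### 4.1 A logarithmic exponent always suffices

**Theorem 3 (Unrestricted detection).** *Fix $\rho$ and $\varepsilon<1/12$. For every $D\ge3$ there are a constant $C=C(D,\rho,\varepsilon)$ and an integer*

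$$
J\le\frac{\log D+\frac12\log\log D}{\log(1/\rho)}+O_{\rho,\varepsilon}(1)
$$

*such that, in every dimension $p$, one test detects all $(D,\rho,\varepsilon)$-marks with error $\delta$ from $C(p^J+\log(1/\delta))$ outputs.*

By Lemma 2, moments of degree $J$ cannot provide this test. It uses nonlinear functions of a bounded number of degree-$J$ polynomials. Call a set *$(J,L)$-simple* if it is a Boolean combination of at most $L$ sets $\{q\ge0\}$ with $\deg q\le J$.

**Proposition 1 (Robust densities have simple witnesses).** *Let $b\ge0$, $0<\tau<1$ and an integer $J$ satisfy $8(b+1)\tau^{2J+2}\le1$. There is $L$, independent of $p$, with the following property. If*

$$
0\le f\le e^b,\qquad\int f\,d\gamma\le1,\qquad\int(T_\tau f-1)_+\,d\gamma\ge\tfrac34,
$$

*then $\int_E(f-1)\,d\gamma\ge1/5$ for some $(J,L)$-simple set $E$.*

We argue by compactness. Fix dimensions $p_\nu$ and a free ultrafilter on the indices $\nu$, and take limits along it. Let $\mathcal H$ be the Hilbert space of norm-bounded sequences $F_\nu\in L^2(\gamma_{p_\nu})$, with the limiting inner product and null sequences removed. Let $\mathcal H_k$ consist of sequences in the $k$th Hermite chaos, and let $\mathcal F$ be the closed span of all $\mathcal H_k$. The following lemma is proved in Appendix A.

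**Lemma 3 (Gaussian coordinates).** *For $F\in\mathcal F$ and $\eta>0$ there is a finite family $\xi_i\in\mathcal H_{d_i}$, $1\le i\le\ell$, with these properties:*

1. *The vector $\xi$ converges in law and in all moments to $\gamma_\ell$.*
2. *For every multi-index $\alpha$, $h_\alpha(\xi)\in\mathcal H_{\sum_i\alpha_id_i}$.*
3. *Some polynomial in $\xi$ is within $\eta$ of $F$.*

*Proof of Proposition 1.* Suppose that for each $\nu$ some $f_\nu$ satisfies the hypotheses but has no $(J,\nu)$-simple witness. Let $f=(f_\nu)$ and $a=(\mathbf 1\{T_\tau f_\nu>1\})$. Apply Lemma 3 to the projection of $f$ onto $\mathcal F$, with $\eta=1/100$.

Substitution of $\xi$ into polynomials extends to an isometry $\iota:L^2(\gamma_\ell)\to\mathcal H$. By property 1, it sends every bounded, almost everywhere continuous function $\phi$ to $(\phi(\xi_\nu))$. Testing against such functions shows that $\bar f=\iota^*f$ satisfies $0\le\bar f\le e^b$ and $\int\bar f\le1$. It also shows that $0\le\iota^*a\le1$.

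Let $\Gamma$ apply the Mehler operator with parameter $\tau^{d_i}$ in coordinate $i$. Property 2 gives $T_\tau\iota=\iota\Gamma$. Also, $T_\tau$ vanishes on $\mathcal F^\perp$, because its norm above degree $k$ is $\tau^{k+1}$. Property 3 now gives $\|T_\tau f-\iota\Gamma\bar f\|\le\eta$. Pairing with $a$ yields

$$
\int(\Gamma\bar f-1)_+\,d\gamma_\ell\ge\tfrac34-\eta. \tag{7}
$$

Split the coordinates as $(y,z)$, where $y$ contains those with $d_i\le J$. Factor $\Gamma=\Gamma_y\Gamma_z$ accordingly, and put $g(y)=\int\bar f(y,z)\,d\gamma(z)$. When $g(y)>0$, the density $\bar f(y,\cdot)/g(y)$ has relative entropy at most $b-\log g(y)$. The operator $\Gamma_z$ contracts relative entropy by the factor $\tau^{2J+2}$ [18]. Pinsker's inequality and Cauchy–Schwarz give

$$
\|\Gamma_z\bar f-g\|_1\le\tau^{J+1}\int g\sqrt{2(b-\log g)}\,d\gamma\le\tau^{J+1}\sqrt{2(b+1)}\le\tfrac12.
$$

Together with (7) and Jensen's inequality for $\Gamma_y$, this implies $\int(g-1)_+\,d\gamma\ge1/4-\eta$.

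Hence some finite union of boxes $U$ satisfies $\int_U(g-1)\,d\gamma>1/5$. The sets $E_\nu=\{(\xi_{i,\nu})_{d_i\le J}\in U\}$ are $(J,L)$-simple for one fixed $L$. They satisfy $\lim\int_{E_\nu}(f_\nu-1)\,d\gamma>1/5$, a contradiction. ∎

*Proof of Theorem 3.* Split the noise as $\rho=\rho_1\tau$, where $\rho_1=\rho^{1/\log D}$. Put $\sigma_1^2=1-\rho_1^2$ and

$$
b=\frac{\rho_1^2D^2}{\sigma_1^2}+\log\frac1\varepsilon\le\frac{D^2\log D}{2t}+\log\frac1\varepsilon.
$$

The observer forms $Y=\rho_1Z+\sigma_1G_1$ with fresh Gaussian noise $G_1$.

Condition on $(Z,G)$ with $\|Z-G\|\le D$. The likelihood ratio of $N(\rho_1Z,\sigma_1^2I)$ to $N(\rho_1G,\sigma_1^2I)$, evaluated at $Y$, is $\exp(s^2/2+s\zeta)$. Here $\zeta$ is standard normal and $0\le s\le\rho_1D/\sigma_1$. This ratio is at most $e^b$ except with probability $\varepsilon$.

Let $f\gamma$ be the law of $Y$ restricted to the event that both the distortion bound and the ratio bound hold. Since $\rho_1G+\sigma_1G_1\sim\gamma$,

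$$
f\le e^b,\qquad f\gamma\le T_{\rho_1}P,\qquad\int_A(T_\tau f-1)\,d\gamma\ge1-3\varepsilon\ge\tfrac34.
$$

Take $J=\lfloor\log(8b+8)/(2\log(1/\tau))\rfloor$, which obeys the stated bound. Proposition 1 supplies a $(J,L)$-simple set $E$ with $T_{\rho_1}P(E)\ge\gamma(E)+1/5$.

These sets are Boolean combinations of $L$ halfspaces in a feature space of dimension at most $(p+1)^J$. Their VC dimension is therefore $O_{J,L}(p^J)$. By uniform convergence [21, Section 8.3], the stated sample size estimates all their probabilities within $1/20$, except with probability $\delta$. Report a watermark if some simple set $E$ has empirical frequency at least $\gamma(E)+1/10$. ∎

### 4.2 Refreshing the geometry attains the exponent

The converse uses a norm-preserving angular encoder. Its frame changes with every output, yet the detector can partly reconstruct that frame from the noisy latent.

**Theorem 4 (Unconditional hiding).** *Fix $\rho$ and $\varepsilon$. For all sufficiently large $D$ there is an integer*

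$$
J\ge\frac{\log D-\log\log D}{\log(1/\rho)}-O_\rho(1)
$$

*such that, for all large $p$, some $(D,\rho,\varepsilon)$-watermark hides $p^{J-1}$ outputs. Its key consists of $O_{D,\rho}(p^J)$ real numbers, and its encoder preserves the norm of the latent.*

*Proof.* Put $m=\lfloor D^2/9\rfloor$. Let $J$ be the largest integer satisfying

$$
\rho^{J+1}\sqrt m\ge20\,t^{-1/2}\log m. \tag{8}
$$

It has the required size, and $J\le(\log m)/(2t)$ for large $D$. Put $k=8J$. By Carathéodory's theorem, there is a random orthogonal $m\times m$ matrix $O$ with at most $M=(m^2+1)^k$ values whose moments through degree $k$ equal those of Haar measure. Its law is public.

*Encoder.* Write a latent as $(x,z)\in\mathbb R^{p-m}\times\mathbb R^m$. Take $J$ disjoint blocks $x^1,\dots,x^J$ of $x$, each of length $d=\lfloor(p-m)/J\rfloor$, and put

$$
\varphi(x)=\frac{x^1}{\|x^1\|}\otimes\dots\otimes\frac{x^J}{\|x^J\|}.
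$$

The key consists of $m^2$ independent standard Gaussian vectors $K_{ab}\in\mathbb R^{d^J}$. Define the matrix $W(x)$ by $W(x)_{ab}=\langle K_{ab},\varphi(x)\rangle$. Write $Q(W)$ for the orthogonal factor in the polar decomposition $W=Q(W)|W|$. With a fresh copy of $O$, the encoder outputs

$$
(x,z)\longmapsto\bigl(x,\ \|z\|\,Q(W(x))\,Oe_1\bigr).
$$

Its distortion is at most $2\|z\|$. This is at most $D$ with probability tending to one as $m\to\infty$.

*Detector.* Accept $(x',z')$ if some possible value $u$ of $Oe_1$ satisfies

$$
\langle W(x')u,z'\rangle>\sqrt{2\log(M/\varepsilon)}\,\|W(x')u\|.
$$

A union bound gives false-positive probability at most $\varepsilon$ for every key. For large $m$ the threshold factor is at most $5t^{-1/2}\log m$.

Now let $(x',z')$ be a noisy marked output, and let $u$ be the value used to encode it. Averaging over the key, we may write

$$
W(x)=W,\qquad W(x')=\kappa W+\sqrt{1-\kappa^2}\,W',
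$$

where $W,W'$ are independent standard Gaussian matrices. Here $\kappa=\langle\varphi(x),\varphi(x')\rangle$ tends to $\rho^J$ in probability as $p\to\infty$.

As $m\to\infty$, each of $\|z\|$, $\|Wu\|$ and $\|W(x')u\|$ is $(1+o(1))\sqrt m$ in probability. Also $\|W\|_{\rm op}\le(2+o(1))\sqrt m$, and

$$
\langle Wu,Q(W)u\rangle=u^T|W|u\ge\|Wu\|^2/\|W\|_{\rm op}.
$$

The terms involving $W'$ and the channel noise are conditionally centered Gaussians of variance $O_{\Pr}(m)$. Taking $p$ large after $m$ gives

$$
\frac{\langle W(x')u,z'\rangle}{\|W(x')u\|}\ge\tfrac13\rho^{J+1}\sqrt m-O_{\Pr}(1).
$$

By (8), this exceeds the threshold with probability tending to one. For large $D$ and then large $p$, the failure probability in (1), averaged over keys, is at most $\varepsilon^2/2$. Keys violating (1) thus have probability at most $\varepsilon/2$. We condition them away at the end.

*Low-degree information about $W$ reveals nothing.* Let $r\sim\chi_m$ and $O$ be independent of each other and of a standard Gaussian matrix $W$. For a Borel set $B\subset\mathbb R^m$, put

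$$
g_B(W)=\Pr\{rQ(W)Oe_1\in B\mid W\}-\gamma(B).
$$

Let $\Pi$ be a polynomial of degree at most $k$. Since $Q(WO)=Q(W)O$, orthogonal invariance gives

$$
\mathbb E\bigl[\Pi(W)\mathbf 1_B(rQ(W)Oe_1)\mid O\bigr]=\mathbb E\bigl[\Pi(WO^T)\mathbf 1_B(rQ(W)e_1)\mid O\bigr].
$$

The right side is a polynomial of degree at most $k$ in $O$. Its mean is therefore unchanged if $O$ is Haar-distributed. In that case $rQ(W)Oe_1$ is standard Gaussian and independent of $W$. Hence $g_B$ is orthogonal to all polynomials of degree at most $k$. Since $|g_B|\le1$, Cauchy–Schwarz gives

$$
\sup_B|T_{\sqrt\delta}\,g_B(V)|\le\Bigl(\sum_{|\alpha|>k}\delta^{|\alpha|}h_\alpha(V)^2\Bigr)^{1/2}. \tag{9}
$$

For a standard Gaussian matrix $V$ and small $\delta$, the mean of (9) is $O_{m,k}(\delta^{(k+1)/2})$.

*Hiding.* Let $n=p^{J-1}$. The unchanged parts $x_1,\dots,x_n$ are iid Gaussian and independent of the key. Let $\Sigma$ be the Gram matrix of the $\varphi(x_i)$. These are independent unit vectors with second moment $I/d^J$. For such vectors, [22, Theorem 5.62] states that

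$$
\mathbb E\|\Sigma-I\|_{\rm op}\le C\Bigl(\log n\cdot\mathbb E\max_i\sum_{i'\ne i}\Sigma_{ii'}^2\Bigr)^{1/2}.
$$

Each off-diagonal entry is a product of $J$ subgaussian factors of scale $d^{-1/2}$. The right side is therefore $O(p^{-1/2}\log^{(J+1)/2}p)$. With probability $1-o(1)$, we have $\|\Sigma-I\|_{\rm op}\le\delta:=p^{-1/4}$.

Condition on such $x_1,\dots,x_n$. The matrix $(\Sigma-(1-\delta)I)/\delta$ is positive semidefinite with unit diagonal. We may therefore write

$$
W(x_i)=\sqrt\delta\,V_i+\sqrt{1-\delta}\,G_i.
$$

Here each $V_i$ is a standard Gaussian matrix, and the $G_i$ are iid standard Gaussian matrices independent of all the $V_i$.

Given the $V_i$, the encoded parts are independent. The distance of the $i$th from $\gamma_m$ in total variation is the left side of (9) at $V_i$. The joint distance is thus at most $O(n\delta^{(k+1)/2})+o(1)=o(1)$. Conditioning on valid keys adds at most $\varepsilon/2$. ∎

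### 4.3 Distortion that grows with the dimension

Theorem 1 is nonasymptotic. For $D\to\infty$ with $D^2=o(p)$, it uses $\exp(O(\Lambda\log(p/\Lambda)))$ outputs. A standard random-coding argument shows that no observer can improve this by more than the logarithm in the exponent.

**Proposition 2.** *Fix $\rho$, $\varepsilon$ and $\eta\in(0,1)$, and let $D\to\infty$ with $D^2=o(p)$. For large $p$, some $(D,\rho,\varepsilon)$-watermark hides $e^{(1-\eta)\Lambda}$ outputs.*

*Proof.* Put $R=2\sqrt\Lambda$ and fix $c<1$ with $c^2>1-\eta$. Choose $c_0<c<c_1$ so close that $c_1/\rho-c_0<1/\rho-1$. The key consists of $M=\lceil e^{c^2R^2/2}\rceil$ independent standard Gaussian vectors. Let $U$ be a uniformly chosen one, and put $Z_\beta=\beta U+\sqrt{1-\beta^2}\,G''$ with fresh Gaussian $G''$. Set

$$
\beta_0=c_0R/\sqrt p,\qquad\beta_1=c_1R/(\rho\sqrt p),
$$

and output $Z_{\beta_1}$.

The information density $\imath_\beta$ between $U$ and $Z_\beta$ has mean $(1+o(1))p\beta^2/2$ and variance $p\beta^2$. The soft-covering lemma [23] bounds the key-averaged total variation between $Z_{\beta_0}$ and $\gamma$ by $\Pr\{\imath_{\beta_0}>\log M-s\}+e^{-s/2}$, for every $s>0$. With $s=R$ this tends to zero. Also, $\|Z_{\beta_1}-Z_{\beta_0}\|=(c_1/\rho-c_0+o(1))R<D$ with probability $1-o(1)$.

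The detector accepts if some codeword has $\imath_{\rho\beta_1}>\log(M/\varepsilon)$. Its false-positive probability is at most $\varepsilon$ by Markov's inequality. Its miss probability tends to zero because $c_1>c$. Thus all but an $o(1)$ fraction of keys satisfy (1), and we discard the rest.

Before this conditioning, outputs using distinct codewords are exactly iid Gaussian. Among $e^{(1-\eta)\Lambda}=o(\sqrt M)$ outputs, a repeated codeword has probability $o(1)$. ∎

## 5 Limitations and conclusion

Distortion and noise tolerance alone limit the secrecy of a latent watermark. The leakage found in [1] is an instance of a law that applies to every encoder satisfying (1), and a key-blind spectral test finds it. The worst-case exponent is quadratic in the distortion for efficient observers, with the lower bound proved against low-degree tests. It is logarithmic for unrestricted observers.

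Theorem 2 is not a reduction from a cryptographic assumption. Its constant matches Theorem 1 only as $\rho\to1$ and $\varepsilon\to0$. Its rare correction branch can have large distortion, so it does not settle the problem under a mean-square distortion constraint. The constant in Theorem 3 comes from compactness and is not explicit. When $D$ grows with $p$, the logarithmic gap in Section 4.3 remains.

The model assumes Gaussian hosts, Gaussian noise and iid outputs given the key. We do not recover keys, remove marks or analyze neural inversion. For the large distortions common in practice, the universal counts are far beyond feasible sample sizes.

## A Gaussian coordinates for sequences of polynomials

This appendix proves Lemma 3. Gaussian hypercontractivity bounds every $L^q$ norm of a polynomial of bounded degree by a multiple of its $L^2$ norm, uniformly in the dimension. Multiplication of elements of bounded degree is therefore well defined and continuous in $\mathcal H$.

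For $k\ge1$, let $\mathcal G_k$ consist of the elements of $\mathcal H_k$ orthogonal to every product $ab$ with $a\in\mathcal H_r$, $b\in\mathcal H_{k-r}$ and $0<r<k$. Give these elements weight $k$.

### A.1 Generation

We show by induction that every element of $\mathcal H_k$ is a limit of polynomials of weighted degree at most $k$ in elements of $\bigcup_l\mathcal G_l$. The orthogonal complement of $\mathcal G_k$ in $\mathcal H_k$ is the closed span of the top chaos components of the products $ab$. Each such component is $ab$ minus an element of degree less than $k$. The induction hypothesis applies to $a$, $b$ and that element. Continuity of multiplication completes the step.

Consequently, $F\in\mathcal F$ is within $\eta$ of a polynomial in finitely many elements $\xi_i\in\mathcal G_{d_i}$. Gram–Schmidt within each $\mathcal G_k$ makes them orthonormal. This proves property 3.

### A.2 Grading and the Gaussian limit

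Write an element of $\mathcal G_k$ as $\xi=(I_k(S_\nu))$, where $I_k$ is the multiple Wiener integral and $S_\nu$ is a symmetric tensor. For symmetric tensors $a,b$ of orders $r$ and $k-r$,

$$
\langle I_k(S),I_r(a)I_{k-r}(b)\rangle=k!\,\langle S,a\otimes b\rangle.
$$

Choosing top singular vectors for $a$ and $b$ shows that every flattening of $S_\nu$ with $0<r<k$ has operator norm tending to zero.

Let $\xi'=(I_l(S'_\nu))\in\mathcal G_l$ with $l\le k$. By the product formula [16], $\nabla\xi\cdot\nabla\xi'$ is a fixed linear combination of Wiener integrals of the symmetrized contractions $S_\nu\otimes_rS'_\nu$, $1\le r\le l$. For $r<k$, such a contraction has norm at most the operator norm of a flattening of $S_\nu$ times $\|S'_\nu\|$. It therefore tends to zero. Only the constant term $r=k=l$ can remain, and it equals $k\langle\xi,\xi'\rangle$. For our orthonormal family,

$$
\nabla\xi_i\cdot\nabla\xi_{i'}=d_i\,\mathbf 1\{i=i'\}\qquad\text{in }\mathcal H.
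$$

Let $\mathcal L$ be the Ornstein–Uhlenbeck generator, which acts as $-k$ on $\mathcal H_k$. For a polynomial $\Pi$, the chain rule now gives

$$
\mathcal L\,\Pi(\xi)=\sum_id_i\bigl(\partial_i^2\Pi(\xi)-\xi_i\,\partial_i\Pi(\xi)\bigr).
$$

Hence $h_\alpha(\xi)$ is an eigenvector with eigenvalue $-\sum_i\alpha_id_i$. It has bounded degree, so it lies in the corresponding chaos. This is property 2.

In particular, $h_\alpha(\xi)$ has limiting mean zero for every $\alpha\ne0$. All moments of $\xi$ thus converge to those of $\gamma_\ell$. Since $\gamma_\ell$ is determined by its moments, property 1 follows. ∎
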